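# Trajectory Tracking with Bounded Actuator Velocities: Exact Conditions for Pendulum-Driven Spherical and Hoop Robots on an Inclined Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a pendulum-driven rolling robot can track every reference of bounded velocity and acceleration, without preview, while its actuator velocity stays bounded. The spherical robot considered has an isotropic shell that rolls without slip on an inclined plane. Its actuator is a rigid body pivoted at the center, driven by three unlimited torques, with center of mass on a principal axis. Such tracking is possible if and only if two conditions hold. The incline must be strictly below the steepest one on which the robot can stand still, and either the incline must be nonzero or the two transverse inertias of the actuator must differ. Thus a symmetric pendulum succeeds on a slope and fails on level ground. Under these conditions one controller, which knows the robot's parameters but neither the incline nor the size of the reference, achieves exact tracking in finite time from every initial state. The planar hoop robot cannot track all such references on any plane, level or inclined. The spin of the shell also stays bounded if the contact forbids or viscously resists it. If the contact offers no such resistance, no controller without preview can bound both this spin and the torque for all references.

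## I. Introduction

A pendulum-driven spherical robot moves by applying torques between a rolling shell and an unbalanced body inside it. Every torque that accelerates the shell also accelerates this actuator. Prescribing the motion of the center therefore leaves an internal motion that must be kept bounded. The same is true of the hoop robot, which is the planar version of the sphere. This paper decides, for a standard class of such robots, on which inclines the internal motion can be kept bounded for all references.

The closest earlier work is that of Madhushani, Maithripala and Berg, who applied geometric PID control [3] to the hoop on an unknown incline [1], and, with Wijayakulasooriya, to the sphere [2]. Their aim is to track a general twice differentiable reference with bounded actuator velocities. Their boundedness arguments assume a constant reference velocity, and in [1] a sinusoidal velocity is treated only by simulation. Other studies of the pendulum-driven sphere address local controllability [4] or particular maneuvers on an incline [5]. General theory does not settle the question either. Stable inversion [6] is local and uses preview, and the necessary conditions of [7] concern small references near an equilibrium.

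*The first contribution of this paper is an exact characterization of the inclines and actuators, within the class of Assumption 1 below, for which a sphere can track every reference of bounded velocity and acceleration.* The admissible range of inclines does not shrink as the references become more violent. The controller uses the one torque that remains free once the acceleration of the center is prescribed. On a slope it spins the pendulum about its own axis and steers the resulting gyroscope. On level ground it twists an asymmetric pendulum back and forth.

*The second contribution is a proof that no controller can do the same for a hoop.* Hence no choice of gains or feedback structure extends the tracking result of [1] to all such references.

*The third contribution is to show that a contact moment about the surface normal is necessary if the spin of the shell and the torque are to be bounded as well.* The designs of [2] prescribe this spin in a model with no such moment.

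Several ingredients are known. Gyroscopic momentum storage was used in a spherical vehicle in [8], and the spinning pendulum below acts like a variable-speed control moment gyroscope [9]. The twisting controller uses the standard method of factoring out the flow of a fast input and averaging [10]. The impossibility proofs combine negative damping with LaSalle's invariance argument. No result from these works is needed in the proofs.

Section II states the main results, and Section III derives the equations of motion. Section IV constructs the controller. Section V constructs the references that defeat every controller in the remaining cases. All proofs are in the Appendix.

## II. Universal Tracking Controllers

Let $e_1,e_2,e_3$ be a right-handed inertial frame, with $e_3$ the outward normal of the plane and $e_1$ pointing uphill. Gravity is $\mathbf g=-g(\sin\beta\,e_1+\cos\beta\,e_3)$, where $0\le\beta<\pi/2$. We write $\bar x$ for the part of a vector $x$ parallel to the plane, and $Jx=e_3\times x$. Units are fixed once and for all.

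**Assumption 1.** The robot has the following structure.

1. The shell has radius $r$, center of mass at its geometric center $o$, isotropic inertia $I_s>0$, and angular velocity $\Omega$.
2. The actuator is a rigid body of mass $m$ pivoted at $o$, with attitude $R\in SO(3)$ and spatial angular velocity $\omega$. Its inertia about $o$ is $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)>0$. Its center of mass is $o+ln$, where $n=Re_3$ and $0<l\le r$. The total mass is $M>m$.
3. The input is an arbitrary torque $\tau\in\mathbb R^3$ between shell and actuator.
4. The shell stays on the plane and does not slip. The contact moment $\tau_pe_3$ is either zero (*free pivot*), or $-\mu\Omega_3e_3$ with $\mu>0$ (*viscous pivot*), or the reaction that enforces $\Omega_3=0$ (*no twist*).

The *hoop robot* is the same system confined to the $(e_1,e_3)$ plane, with a single torque about $e_2$.

A reference $o_{\rm ref}$ for the center is *admissible* if it is $C^2$ on $[0,\infty)$ with bounded velocity and acceleration. A *motion* is a solution on $[0,\infty)$ with a locally bounded measurable torque. As in [1], a motion *tracks* $o_{\rm ref}$ if

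$$o-o_{\rm ref}\to0,\qquad \dot o-\dot o_{\rm ref}\to0,\qquad \sup_t|\omega(t)|<\infty .$$

A *controller* assigns a motion to each initial state and each admissible reference. We require only causality: from the same initial state, references that agree on $[0,t]$ receive motions that agree on $[0,t]$. This covers dynamic, discontinuous, adaptive and hybrid state feedback. A controller is *universal* if all its motions track their references.

**Theorem 1.** Under Assumption 1, the spherical robot has a universal controller if and only if

$$Mr\sin\beta<ml\qquad\text{and}\qquad\big(\beta>0\ \text{ or }\ I_1\ne I_2\big).\tag{1}$$

More precisely, the following hold.

1. There is one controller, using $g$ and the robot's parameters but no prior information on the incline or on the size of the reference, that works whenever (1) holds. From every initial state and for every admissible reference, it gives $o=o_{\rm ref}$ after a finite time, with $\omega$ and $\tau$ bounded.
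2. If (1) fails, then every controller, from every initial state, fails to track some admissible reference.

**Theorem 2.** The hoop robot has no universal controller for any $\beta\in[0,\pi/2)$. Moreover, there is one admissible reference that no motion of the hoop tracks on any incline $\beta>0$, even with full preview.

**Theorem 3.** Consider the spherical robot of Assumption 1. With a viscous pivot or no twist, and under (1), the controller of Theorem 1 also keeps $\Omega$ bounded. With a free pivot, for every $\beta$, no controller tracks every admissible reference with both $\Omega$ and $\tau$ bounded.

For the masses and lengths used in [1], the first condition in (1) is approximately $\beta<36.6^\circ$.

## III. Sphere and Hoop Dynamics on an Inclined Plane

Put $\mathbb I^R=R\,\mathbb I R^T$ and $b=mlr$. The no-slip condition is $\dot o=r\Omega\times e_3$, and the contact force is $M(\ddot o-\mathbf g)+ml\ddot n$. Taking moments about $o$ gives

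$$I_s\dot\Omega=-\tau-re_3\times\big(M(\ddot o-\mathbf g)+ml\ddot n\big)+\tau_pe_3,\tag{2}$$

$$\tfrac{d}{dt}(\mathbb I^R\omega)=ml\,n\times(\mathbf g-\ddot o)+\tau .\tag{3}$$

With $\kappa=Mr+I_s/r$, equation (2) splits into

$$\kappa\ddot o+b\ddot{\bar n}=Mr\bar{\mathbf g}-\tau\times e_3,\qquad I_s\dot\Omega_3=\tau_p-\tau_3 .\tag{4}$$

Thus the pivot model does not affect $o$ or $R$. The mass matrix is positive definite, so bounded $\omega$ and $\tau$ give bounded $\ddot o$ and $\dot\omega$.

Adding (2) and (3) eliminates the input:

$$\tfrac{d}{dt}\big(\mathbb I^R\omega+I_s\Omega+b\,e_3\times\dot n\big)=(ml\,n+Mr\,e_3)\times(\mathbf g-\ddot o)+\tau_pe_3 .\tag{5}$$

Define the *actuator momentum*

$$q=\mathbb I^R\omega\times e_3+b\dot{\bar n}\in\mathbb R^2 .\tag{6}$$

The cross product of (5) with $e_3$ is

$$\dot q=f(n)-k(n)\,\ddot o,\tag{7}$$

where

$$k=\kappa+ml\,n_3,\qquad f_1=g\big(ml(n_1\cos\beta-n_3\sin\beta)-Mr\sin\beta\big),\qquad f_2=mlg\,n_2\cos\beta .$$

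We have $0<k_-\le k\le k_+$, where $k_\pm=\kappa\pm ml$. An equivalent form of (7) is

$$\tfrac{d}{dt}(q+k\dot o)=f(n)+ml\,\dot n_3\,\dot o .\tag{8}$$

Conversely, any path $(o,R)$ with locally Lipschitz velocities that satisfies (6) and (7) is realized by the torque defined by (3). That torque is bounded if $\omega$, $\dot\omega$ and $\ddot o$ are. We also use the rigid body inequalities

$$I_1,I_2\ge ml^2,\qquad I_3\le I_1+I_2 .$$

For the hoop, write $n=\sin\phi\,e_1-\cos\phi\,e_3$. Then $q_2=f_2=0$ and

$$q_1=-(I_2-b\cos\phi)\dot\phi,\qquad f_1=g\big(ml\sin(\phi+\beta)-Mr\sin\beta\big).\tag{9}$$

## IV. Position Tracking for the Sphere

The controller first gives the actuator a large momentum $L$. It then executes the required acceleration of the center exactly, and uses the remaining input to regulate $q$. The first step rests on the following lemma.

**Lemma 1.** If $Mr\sin\beta<ml$, the sphere can be steered in finite time from any state to any prescribed value of $(R,\omega,\dot o)$.

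### A. A Spinning Actuator on an Incline

Suppose $0<Mr\sin\beta<ml$. Write

$$n=\sin\phi\,e_\alpha-\cos\phi\,e_3,\qquad e_\alpha=\cos\alpha\,e_1+\sin\alpha\,e_2,$$

and let $s=\omega\cdot n$ be the axial spin. Then $\omega=-\dot\phi\,Je_\alpha+\dot\alpha\sin\phi\,\partial_\phi n+sn$, and (6) gives

$$q\cdot e_\alpha=-h\dot\phi+h_1\dot\alpha,\qquad q\cdot Je_\alpha=-I_3s\sin\phi+h_2\dot\phi+h_3\dot\alpha .\tag{10}$$

Here the $h_i$ are bounded smooth functions of the attitude, and

$$h=Je_\alpha\cdot\mathbb I^RJe_\alpha-b\cos\phi\ \ge\ ml^2-b\cos\phi .$$

Let $\phi^*$ be the upper static equilibrium, defined by

$$ml\sin(\phi^*+\beta)=Mr\sin\beta,\qquad \pi/2<\phi^*+\beta<\pi .$$

Then $\sin\phi^*>0$ and $\cos\phi^*<\sin\beta<ml/(Mr)$. Hence $h>ml^2(1-m/M)>0$ at $\phi^*$. Near this tilt, (10) shows that $(q,\dot\alpha)$ are coordinates for $\omega$. We may therefore take $\ddot o$ and $\ddot\alpha$ as the three inputs.

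To first order, $f=\big(d_1(\phi-\phi^*),\,d_2\alpha\big)$, where $d_1=mlg\cos(\phi^*+\beta)$ and $d_2=mlg\cos\beta\sin\phi^*$ are nonzero. Define

$$z=\frac{q+k\dot o}{L}-e_2,\qquad \phi_d(z)=\phi^*+\frac{z_2/d_2-2z_1}{d_1},\qquad\tilde\phi=\phi-\phi_d(z),$$

and apply the feedback

$$\alpha_d=\arg q-\frac\pi2+\frac{\tilde\phi}{L},\qquad \ddot\alpha=-2L\dot\alpha-L^2(\alpha-\alpha_d).\tag{11}$$

The starting state is $\phi=\phi^*$, $\alpha=\dot\alpha=0$, $q=Le_2$, $\dot o=0$. In this state the pendulum spins about its own stationary axis.

Acceleration along the fall line is absorbed by a small change of azimuth, and acceleration across it by a change of spin. Gravity slowly restores both.

### B. A Twisting Actuator on Level Ground

Suppose $\beta=0$ and $I_1\ne I_2$. Near the upright position put $\xi=\bar n$. Write $R$ as a rotation through $\chi$ about $e_3$, followed by the shortest rotation from $e_3$ to $n$. Then (6) becomes

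$$q=\mathcal H(\xi,\chi)\dot\xi-I_3\dot\chi\,J\xi,\qquad \mathcal H(0,\chi)=e^{\chi J}He^{-\chi J},$$

where $\mathcal H$ is smooth and $H=\operatorname{diag}(H_1,H_2)=\operatorname{diag}(I_2+b,\,I_1+b)$. Since $\mathcal H$ is invertible for small $\xi$, we may take $\ddot o$ and $\ddot\chi$ as inputs.

Let $\Psi(\chi,\eta)$ solve

$$\partial_\chi\Psi=I_3\,\mathcal H(\Psi,\chi)^{-1}J\Psi,\qquad\Psi(0,\eta)=\eta .$$

On any bounded range of $\chi$, the relation $\xi=\Psi(\chi,\eta)$ is a change of coordinates near $\eta=0$. It removes $\dot\chi$ from the dynamics:

$$\dot\eta=G(\chi,\eta)\,q,\qquad G=(\mathcal H\,\partial_\eta\Psi)^{-1}.\tag{12}$$

**Lemma 2.** Let $u(\chi)=G(\chi,0)e_1$ and $\Phi(\chi)=\partial_\eta\Psi(\chi,0)$. With a suitable labeling of the transverse body axes, there are angles $\chi_0=0$, $\chi_1$, $\chi_2=-\chi_1$ and positive weights $w_i^0$ of sum one with the following properties. The points $u(\chi_i)$ are affinely independent, $\sum w_i^0u(\chi_i)=0$, and $N=mlg\sum w_i^0\Phi(\chi_i)$ is invertible.

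In this subsection let $z=(q+k_+\dot o)/L-e_1$. At the start of each cycle, solve the linear equations

$$\sum_iw_i=1,\qquad\sum_iw_i\,G(\chi_i,\eta)\,q=-\frac{2\eta+N^{-1}z}{L}.\tag{13}$$

During the cycle, hold $\chi$ at each $\chi_i$ in turn for a time $w_i\Delta$, and then return it to zero. The transitions are fixed smooth rest-to-rest moves of total duration $\Delta^2$. The starting state is $\xi=0$, $\chi=\dot\chi=0$, $q=Le_1$, $\dot o=0$.

### C. The Complete Controller

**Proposition 1.** Assume (1), and let $V>0$. Choose $L$ large enough and, in Section IV-B, then choose $\Delta$ small enough. From its starting state, the applicable feedback executes any measurable acceleration command exactly for as long as $|\dot o|,|\ddot o|\le V$. Meanwhile $\omega$ and $\tau$ obey bounds independent of time and of the command.

The controller of Theorem 1 has three steps.

1. Apply $\tau=0$ for unit time. By (4), the change of $\kappa\dot o+b\dot{\bar n}$ equals $Mr\bar{\mathbf g}$. This identifies the incline and its direction. Choose $V\ge1$ larger than the current $|\dot o_{\rm ref}|$ and $|\ddot o_{\rm ref}|$.
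2. Use Lemma 1 to reach the starting state of Proposition 1 for the bound $2V$.
3. Apply Proposition 1 with $\ddot o=\ddot o_{\rm ref}+\ddot o_e$. The error $o_e=o-o_{\rm ref}$ is first brought to rest with unit deceleration. It is then moved straight to zero, with speed and acceleration at most one, and held there.

Whenever $|\dot o_{\rm ref}|$ or $|\ddot o_{\rm ref}|$ reaches $V$, the controller doubles $V$ and returns to step 2.

## V. References That Cannot Be Tracked

Two constructions are used. The *step reference* has $\dot o_{\rm ref}=\sigma(t)e_1$. On the intervals $[j^2,j^2+1]$, $j\ge1$, the signal $\sigma$ switches alternately from $0$ to $V_0$ and back, along a fixed smooth monotone profile. It is constant elsewhere.

The *pumping reference* is built against a given controller and initial state. Let $y\in\mathbb R^2$ be a continuous function of the state, and put $\operatorname{sat}y=y/\sqrt{1+|y|^2}$. Define

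$$\dot o_{\rm ref}=\nu+\sigma e_1,\qquad\dot\nu(t)=-\nu(t)-\operatorname{sat}y(\theta(t)),\qquad\nu(0)=0,\tag{14}$$

where $\theta(t)=\max\{0,\,t-1/(1+t)\}$. The $C^1$ signal $\sigma$ starts at zero. Its course on $[i,i+1]$ is chosen from the history up to the integer time $i$, subject to fixed bounds on $\sigma$ and $\dot\sigma$.

This defines a single reference. If it is known on $[0,T]$, causality determines the motion on $[0,T]$. Then (14) extends the reference to $T+1/(2+T)$ or to the next integer, whichever comes first. These extensions cover $[0,\infty)$. Since $|\nu|<1$ and $|\dot\nu|<2$, the result is admissible whatever the controller does.

The filter (14) feeds any quantity $P$ that satisfies $\dot P=-y\cdot\ddot o$. There are two such quantities that the input cannot change directly.

First, let $\beta=0$, and consider either the hoop or a sphere with $I_1=I_2$. Then (6) gives $q\cdot\bar n=-(I_2+bn_3)\dot n_3$. By (7),

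$$E=\tfrac12|q|^2+U(n_3),\quad U=mlg\big(I_2n_3+\tfrac b2n_3^2\big),\qquad\dot E=-kq\cdot\ddot o .\tag{15}$$

Second, for a free pivot, the scalar product of (5) with $\mathbf g$ gives

$$\Pi=\mathbf g\cdot\big(\mathbb I^R\omega+I_s\Omega+b\,e_3\times\dot n\big),\qquad\dot\Pi=Jf\cdot\ddot o .\tag{16}$$

## VI. Conclusions

For the robots of Assumption 1, condition (1) settles the problem of tracking all admissible references with bounded actuator velocity. The sphere succeeds because it has one more torque than it has outputs, and the hoop has no such spare input. On level ground the spare torque has no direct effect on the energy (15) of a symmetric pendulum. Either a slope or an asymmetry removes that obstruction.

The controller assumes exact measurements and known robot parameters. Its torques and contact forces are bounded for each reference, but no prescribed limit on them is enforced. Anisotropic shells, and actuators whose center of mass lies off the principal axes, are not treated.

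## Appendix

### A. Analysis of the Controller

**Proof of Lemma 1.** By (7),

$$\frac{d}{dt}\Big(\dot o+\frac qk\Big)=\frac fk-\frac{\dot k}{k^2}\,q .$$

The right side depends only on the path $R(t)$, which we may choose freely. The image of the unit sphere under $f$ is a filled ellipse. It contains the origin in its interior because $Mr\sin\beta<ml$. Choose three attitudes at which the values of $f$ positively span the plane.

Join the initial and final values of $(R,\omega)$ by a smooth path that comes to rest at each of these attitudes. A pause at one of them adds a nonnegative multiple of $f/k$ to the final value of $\dot o+q/k$. Three suitable pauses therefore produce any final $\dot o$. ∎

**Proof of Lemma 2.** Put $a_i=I_3/H_i-1$. These numbers differ, so we may label the axes so that $a_1\ne0$. Linearizing the equation for $\Psi$ gives

$$\Phi=e^{\chi J}e^{\chi A},\qquad u=e^{-\chi A}H^{-1}e^{-\chi J}e_1,\qquad A=\begin{pmatrix}0&-a_1\\a_2&0\end{pmatrix}.$$

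Let $\lambda^2=a_1a_2$. Since $I_3<H_1+H_2$,

$$\lambda^2=1-\frac{I_3(H_1+H_2-I_3)}{H_1H_2}<1 .$$

Write $c_\lambda=\cos\lambda\chi$ and $s_\lambda=\lambda^{-1}\sin\lambda\chi$, with $s_0=\chi$. These functions are real, and $e^{\chi A}=c_\lambda+s_\lambda A$. Hence

$$u_1=\frac{c_\lambda\cos\chi}{H_1}-\frac{a_1s_\lambda\sin\chi}{H_2},\qquad u_2=-\frac{c_\lambda\sin\chi}{H_2}-\frac{a_2s_\lambda\cos\chi}{H_1}.$$

The function $u_1$ is even, $u_2$ is odd, and $u_1(0)>0$.

The function $u_1$ also takes negative values. If $\lambda^2\le0$, it is negative at $\chi=\pi$. Otherwise it is a combination of the functions $\cos((1\pm\lambda)\chi)$, and so has mean zero. Thus $u_1$ has a zero. Since $u$ never vanishes, $u_2\not\equiv0$. By analyticity we can choose $\chi_1$ at which

$$u_1<0,\qquad u_2\ne0,\qquad s_\lambda\sin\chi\ne0 .$$

The points $u(0),u(\pm\chi_1)$ then form a triangle with the origin in its interior. The barycentric weights of the origin satisfy $w_1^0=w_2^0$.

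Let $\langle\cdot\rangle$ denote the mean with these weights, and put $\gamma=\langle s_\lambda\sin\chi\rangle\ne0$. From $\langle u_1\rangle=0$ we get $\langle c_\lambda\cos\chi\rangle=\gamma a_1H_1/H_2$. Odd functions have mean zero, $JA=-\operatorname{diag}(a_2,a_1)$, and $a_iH_i=I_3-H_i$. Therefore

$$\langle\Phi\rangle=\langle c_\lambda\cos\chi\rangle+\gamma JA=\gamma\,\frac{H_2-H_1}{H_2}\operatorname{diag}(1,-a_1),$$

which is invertible. ∎

**Proof of Proposition 1.** Constants in $O(\cdot)$ may depend on the robot, $\beta$ and $V$. Those in $O_L(\cdot)$ may also depend on $L$.

*The incline.* Let $F(z)$ be the value of $f$ at $\phi=\phi_d(z)$ and $\alpha=\arg(e_2+z)-\pi/2$. Then

$$F(z)=(z_2/d_2-2z_1,\ -d_2z_1)+O(|z|^2).$$

The linear part has the double eigenvalue $-1$. Choose a positive definite quadratic form $W$ and a small $\varepsilon>0$ such that $\nabla W\cdot F\le-W$ and $|z|\le1/4$ whenever $W(z)\le\varepsilon^2$. Reduce $\varepsilon$ so that $h$ and $\sin\phi$ are bounded below by positive constants when also $|\tilde\phi|\le\varepsilon$.

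Consider the maximal initial interval on which

$$W(z)<\varepsilon^2,\qquad|\tilde\phi|<\varepsilon,\qquad|\dot\phi|<1 .\tag{17}$$

For large $L$ we have $L/2\le|q|\le2L$ on it. Equations (7) and (8) give $\dot q=O(1)$ and $\dot z=O(1/L)$. Hence $\dot\alpha_d=O(1/L)$.

Since $\alpha=\dot\alpha=\alpha_d=0$ initially, $\alpha$ is the convolution of $\alpha_d$ with $L^2te^{-Lt}$. This kernel is nonnegative, with mass one and mean $2/L$. Thus

$$\dot\alpha=O(1/L),\qquad\alpha-\alpha_d=O(1/L^2).$$

By (11), $q\cdot e_\alpha=|q|\sin(\alpha-\alpha_d+\tilde\phi/L)$. Substitution in (10) gives

$$\dot\phi=-\frac{|q|}{hL}\,\tilde\phi+O(1/L).$$

The same formula holds for $\dot{\tilde\phi}$, because $\dot z=O(1/L)$. The coefficient $|q|/(hL)$ lies between positive constants, and $\tilde\phi(0)=0$. Therefore $\tilde\phi$ and $\dot\phi$ are $O(1/L)$.

We also have $\alpha=\arg(e_2+z)-\pi/2+O(1/L)$. Equation (8) now reads

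$$L\dot z=F(z)+O(1/L).$$

Since $z(0)=0$, the Lyapunov inequality gives $z=O(1/L)$. For large $L$, none of the bounds in (17) can therefore be reached. The quantities $q,\dot q,\dot\alpha,\ddot\alpha$ are bounded, and hence so are $\omega$, $\dot\omega$ and $\tau$.

*Level ground.* Put $X=(N\eta,z)$ and $\mathcal A(X_1,X_2)=(-2X_1-X_2,\,X_1)$. All eigenvalues of $\mathcal A$ equal $-1$. Choose a positive definite quadratic form $W$ with $\nabla W\cdot\mathcal AX\le-W$.

We have $q/L=e_1+z+O(1/L)$. By Lemma 2, if $W(X)\le\varepsilon^2$ with $\varepsilon$ small and $L$ large, then (13) has a positive solution $w=w^0+O(|X|+1/L)$. By (7),

$$L\dot z=mlg\,\xi+ml(1-n_3)\ddot o=mlg\,\Phi(\chi)\eta+O(|\eta|^2).$$

By (7) and (12), the rates of $\eta$, $q$ and $z$ are $O_L(1)$, independently of $\Delta$. Over one cycle, $X$ therefore changes by

$$\frac\Delta L\Big(\mathcal AX+O\big(|X|^2+|X|/L\big)\Big)+O_L(\Delta^2).$$

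Fix $\varepsilon$ small and then $L$ large. Each cycle then replaces $W$ by at most $\big(1-\Delta/(2L)\big)W+O_L(\Delta^2)$. Since $X(0)=0$, induction gives $W=O_L(\Delta)$ at all times. For small $\Delta$ the state thus stays in $W<\varepsilon^2$.

With $\Delta$ fixed, $\dot\chi$ and $\ddot\chi$ are bounded. Hence so are $\omega$, $\dot\omega$ and $\tau$. ∎

### B. Limit Motions

**Lemma 3.** Suppose a motion tracks an admissible reference, and let $t_j\to\infty$. Along a subsequence, the shifts $(R,q,\dot o)(t_j+\cdot)$ converge locally uniformly on $\mathbb R$ to bounded Lipschitz functions $(R,q,v)$. Almost everywhere these satisfy (6) and

$$\dot q=f(n)-k(n)\dot v .\tag{18}$$

Moreover, $v$ is the limit of the shifts of $\dot o_{\rm ref}$.

**Proof.** The functions $R$ and $\dot o_{\rm ref}$ are bounded and Lipschitz. So is $q+k\dot o$, by (8). Apply the Arzelà–Ascoli theorem to these functions, and use $\dot o-\dot o_{\rm ref}\to0$. The shifts of $\omega$ converge weakly-$*$ in $L^\infty$. Equations (6) and (8) are affine in $\omega$, with locally uniformly convergent coefficients, so they pass to the limit. ∎

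We call such a limit a *limit motion*. Shifts of a limit motion again have convergent subsequences, whose limits satisfy the same equations and bounds. Identity (15), where it applies, holds for limit motions with $\dot v$ in place of $\ddot o$.

Two estimates will be used. For the first, substitute $\omega=n\times\dot n+sn$ and $\mathbb I^Rn=I_3n$ in (6). This gives

$$q_1=\ell(R)\cdot\dot n+I_3s\,n_2\tag{19}$$

for a smooth vector function $\ell$. Fix a smooth $\varphi\ge0$ of integral one, supported in $[1/2,1]$. If $n^*$ is a constant vector with $n_2^*=0$, integration by parts in (19) gives

$$\Big|\int\varphi(t-T)\,q_1\,dt\Big|\le C\int_T^{T+1}|n-n^*|\,dt .\tag{20}$$

Here $C$ depends only on the robot and the bound on $\omega$.

The second estimate concerns the pumping reference. In a limit motion the delay disappears, so $\nu+\dot\nu=-\operatorname{sat}y$. Let $\Gamma(\nu)=-\sqrt{1-|\nu|^2}\in[-1,0]$. Its gradient is the inverse of $\operatorname{sat}$, and its Hessian is at least the identity. Hence

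$$-y\cdot\dot\nu=\nabla\Gamma(\nu+\dot\nu)\cdot\dot\nu\ \ge\ \nabla\Gamma(\nu)\cdot\dot\nu+|\dot\nu|^2 .$$

For any $P$ with $\dot P=-y\cdot\dot v$, it follows that

$$\tfrac{d}{dt}\big(P-\Gamma(\nu)\big)\ \ge\ |\dot\nu|^2-y_1\dot\sigma .\tag{21}$$

### C. Proofs of the Theorems

**Proof of Theorem 1.** *Sufficiency.* For an admissible reference, the controller of Section IV-C doubles $V$ only finitely often. After that, step 2 ends in finite time. In step 3 we have $|\dot o_e|\le V$ and $|\ddot o_e|\le1$, so $|\dot o|,|\ddot o|\le2V$. Proposition 1 applies for all later time, and $o_e$ reaches zero in finite time.

*Necessity when $Mr\sin\beta\ge ml$.* Suppose a motion tracks the step reference. Take a limit motion along the upward steps. Then $\dot v_1\ge0$ is supported in $[0,1]$ and has integral $V_0$. Since $f_1\le0$, equation (18) shows that the bounded function $q_1$ is nonincreasing, and

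$$q_1(-\infty)-q_1(+\infty)\ge k_-V_0>0 .$$

The function $f_1$ is integrable and Lipschitz in time, so it tends to zero at both ends. This is impossible if $Mr\sin\beta>ml$. In the case of equality it forces $n\to(\cos\beta,0,-\sin\beta)$ at both ends. Then (20) gives $q_1(\pm\infty)=0$, a contradiction.

*Necessity when $\beta=0$ and $I_1=I_2$.* With extrema taken over $[-1,1]$, choose $Q>0$ and $V_0$ such that

$$\tfrac12Q^2>\max U-\min U+1,\qquad k_-V_0\ge2Q+mlg+2k_+ .$$

Use the pumping reference with $y=kq$ and the following signal $\sigma$. If $|q(j^2)|<Q$, it switches from one of the values $0,V_0$ to the other during $[j^2,j^2+1]$. At all other times it is constant.

Suppose the controller tracks this reference. Put $t_j=j^2+1$ if a switch occurs at $j^2$, and $t_j=j^2$ otherwise. Take a limit motion along times of one of these two kinds. Then $|q(0)|\ge Q$. In the case of a switch, this follows from (18) and the choice of $V_0$. Hence $E(0)>\max U+1$.

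On $[0,\infty)$ the limit has $\dot\sigma=0$. By (15) and (21), $E(t)\ge E(0)-1$ there, and $\dot\nu$ is square integrable. Shift once more toward $+\infty$. We obtain a limit in which $\nu$, $y$ and $E$ are constant, with $E>\max U$. In particular $y\ne0$.

In this limit,

$$\frac{|y|^2}{2(\kappa+ml\,n_3)^2}+U(n_3)=E .$$

The left side is a nonconstant rational function of $n_3$, so $n_3$ is constant. Thus $q=y/k$ is constant, and (18) gives $\bar n=0$. Then $n$ is constant and normal to the plane, so (6) gives $q=0$. This contradicts $y\ne0$. ∎

**Proof of Theorem 2.** For $\beta=0$ the preceding argument applies unchanged. Identity (15) holds for the hoop, and the pumping reference stays parallel to $e_1$.

Now let $\beta>0$. Put $h=I_2-b\cos\phi$, and let $U_\beta$ be a primitive of $hf_1$ on the real line. By (9) and (18), $\frac12q_1^2+U_\beta(\phi)$ is constant while $\dot v=0$. Direct integration gives

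$$U_\beta(\phi+2\pi)-U_\beta(\phi)=-\pi g\,(2I_2Mr+b\,ml)\sin\beta<0 .\tag{22}$$

Choose $Q>0$, independently of $\beta$, so that $Q^2\ge1+2\int_0^{2\pi}|hf_1|\,d\phi$.

We claim that a limit motion with $\dot v=0$ on $[T,\infty)$ has $q_1(T)\ge-Q$. Otherwise $h\dot\phi=-q_1\ge1$ for as long as $|\phi-\phi(T)|\le2\pi$. The angle therefore completes a full turn in finite time. Since $\dot\phi$ is bounded, $h$ cannot vanish during this turn. Thus $h>0$ everywhere, and the turn increases $\phi$. By (22), it increases $q_1^2$ by a fixed positive amount. Repeating the argument contradicts the boundedness of $q_1$ and proves the claim.

Reversing time shows likewise that $\dot v=0$ on $(-\infty,T]$ implies $q_1(T)\le Q$.

Take the step reference with $k_-V_0>2Q+g(ml+Mr)$. It does not depend on $\beta$. If a motion tracked it, a limit motion along the upward steps would have $q_1(0)\le Q$ and $q_1(1)\ge-Q$. But (18) gives

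$$q_1(1)-q_1(0)\le g(ml+Mr)-k_-V_0<-2Q,$$

a contradiction. ∎

**Proof of Theorem 3.** The first statement follows from the second equation of (4), since $\tau$ and $\dot o$ are bounded.

For the second statement we may assume $Mr\sin\beta<ml$, by Theorem 1. Then $f$ has exactly two zeros on the unit sphere. Both have $n_2=0$, and the differential of $f$ is invertible at both.

Let $(\delta_j)$ be a sequence in $\{1/2,1/3,\dots\}$ that takes each value infinitely often. Use the pumping reference with $y=-Jf$. At each integer $T\in[j^2,(j+1)^2)$, test whether

$$|y|+|\dot y|+|\nu|\le\delta_j^2 .\tag{23}$$

If so, apply a *kick*: change $\sigma$ monotonically by $\delta_j$ during $[T,T+\delta_j]$, along a fixed smooth profile scaled by $\delta_j$. The change is downward if $\sigma>0$ and upward otherwise. Between kicks $\sigma$ is constant. Thus $\sigma$ and $\dot\sigma$ are bounded.

Suppose the controller tracks this reference with $\Omega$ and $\tau$ bounded. Then $\Pi$, $\ddot o$ and $\dot\omega$ are bounded. In limit motions, $\omega$ and $\dot y$ therefore converge locally uniformly, and (16) holds with $\dot v$ in place of $\ddot o$. All constants below depend only on the robot and the bounds of this one motion.

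Fix a small $\delta\in\{1/2,1/3,\dots\}$. Take a limit motion along times $j^2$ with $\delta_j=\delta$, choosing the subsequence so that the times and signs of the kicks also converge. Inequality (21) holds with $P=\Pi$.

*The limit has infinitely many kicks on $[0,\infty)$.* Otherwise (21) makes $\dot\nu$ square integrable. A further limit along integer shifts then has $\nu$, $v$ and $y$ constant. In it $\dot q=f$ is constant and $q$ is bounded, so $y=\dot y=\nu=0$. Hence the first limit satisfies (23) strictly at some integer time after its last kick. The original motion then kicks at the corresponding times for large $j$, which is a contradiction.

*Each kick yields a fixed gain.* Let a kick begin at $T\ge0$, and put $D=\|\dot\nu\|_{L^2[T,T+1]}$. By (23) and the bound on $\ddot y$, we have $y=O(\delta^2)$ during the kick. Therefore

$$\int_T^{T+1}|y_1\dot\sigma|\,dt=O(\delta^3).\tag{24}$$

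By (23), there is a zero $n^*$ of $f$ such that $n(T)-n^*$ and $\dot n(T)$ are $O(\delta^2)$. Thus $q_1(T)=O(\delta^2)$, by (19). Since $y$ is bounded and $\operatorname{sat}y=-\nu-\dot\nu$,

$$\int_T^{T+1}|f|\,dt=O(\delta^2+D).$$

The same bound holds for $\int_T^{T+1}|n-n^*|\,dt$. Indeed, $|n-n^*|\le C|f|$ in a fixed neighborhood of $n^*$. If the Lipschitz curve $n$ leaves that neighborhood, then $\int_T^{T+1}|f|\,dt$ is bounded below by a positive constant.

On $[T+\frac12,T+1]$, equation (18) gives

$$q_1=-\int_T^{T+\delta}k\dot\sigma\,dt+O(\delta^2+D).$$

The integral has magnitude at least $k_-\delta$. Comparison with (20) yields $\delta\le C(\delta^2+D)$. For small $\delta$ we obtain $D\ge\delta/(2C)$.

By (21) and (24), $\Pi-\Gamma(\nu)$ increases over $[T,T+1]$ by at least $\delta^2/(4C^2)-O(\delta^3)$. This is positive for small $\delta$. Outside these intervals $\Pi-\Gamma(\nu)$ is nondecreasing. Infinitely many kicks therefore make it unbounded, which contradicts the boundedness of $\Pi$. ∎

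## References

[1] T. W. U. Madhushani, D. H. S. Maithripala, and J. M. Berg, "Feedback regularization and geometric PID control for trajectory tracking of coupled mechanical systems: Hoop robots on an inclined plane," arXiv:1609.09557, 2016.

[2] T. W. U. Madhushani, D. H. S. Maithripala, J. V. Wijayakulasooriya, and J. M. Berg, "Semi-globally exponential trajectory tracking for a class of spherical robots," *Automatica*, vol. 85, 2017; arXiv:1608.01494.

[3] D. H. S. Maithripala and J. M. Berg, "An intrinsic PID controller for mechanical systems on Lie groups," *Automatica*, vol. 54, 2015.

[4] S. Gajbhiye and R. N. Banavar, "Geometric modeling and local controllability of a spherical mobile robot actuated by an internal pendulum," *Int. J. Robust Nonlinear Control*, vol. 26, 2016.

[5] T. B. Ivanova, A. A. Kilin, and E. N. Pivovarova, "Controlled motion of a spherical robot of pendulum type on an inclined plane," *Doklady Physics*, vol. 63, 2018.

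[6] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[7] J. W. Grizzle, M. D. Di Benedetto, and F. Lamnabhi-Lagarrigue, "Necessary conditions for asymptotic tracking in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[8] G. C. Schroll, "Design of a spherical vehicle with flywheel momentum storage for high torque capabilities," S.B. thesis, Massachusetts Institute of Technology, 2008.

[9] H. Schaub, S. R. Vadali, and J. L. Junkins, "Feedback control law for variable speed control moment gyros," *J. Astronaut. Sci.*, vol. 46, 1998.

[10] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, 2002.
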